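\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper,total={165mm,247mm},left=25mm,top=20mm]{geometry}

\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\nei}{\mathrm{ne}}
\newcommand{\hne}{\widehat{\mathrm{ne}}}
\newcommand{\tne}{\widetilde{\mathrm{ne}}}
\newcommand{\hB}{\widehat B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Structure recovery for partially observed discrete Markov random fields on not necessarily locally finite graphs}
\author{Claude}
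\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which countable graphs can be recovered from independent, partially observed copies of a discrete Markov random field. A penalized pseudo-likelihood criterion followed by a pruning step recovers every finite sub-graph with probability one, provided that any two non-adjacent vertices can be separated by a finite set. Degrees may be infinite and the observed set may grow at any speed. No positivity, lower bound on the signal or rate of decay of the interactions is assumed. The condition on the graph is also necessary: on any other graph, every estimator that is consistent for models with finitely many edges fails for some ferromagnetic Ising field. For locally finite graphs our result removes all the quantitative hypotheses in the consistency theorem of Leonardi and Carvalho, and we show that this cannot be done without changing their estimator.
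\end{abstract}

\section{Introduction}

The graph of a Markov random field records the conditional dependencies in a family of random variables \cite{lauritzen,georgii}. When the family is countably infinite, an experiment reveals only finitely many of the variables, and the hidden ones can create dependencies between observed vertices that are not adjacent. In this work the variables take values in a finite alphabet $A$, and $n$ independent copies of the field are observed on a finite set $V_n$ that increases to the whole vertex set $V$. We ask for which graphs every finite sub-graph can be identified as $n\to\infty$.

For finite, fully observed graphs of bounded degree with non-degenerate interactions, a sample size logarithmic in the number of vertices is necessary and sufficient \cite{bms,sw,hkm}. Small separating sets can take the place of bounded degrees under further conditions on the interactions \cite{athw,wsn}. On lattices, Csisz\'ar and Talata \cite{ct} proved that a penalized pseudo-likelihood identifies the finite neighborhood of a homogeneous field from one realization.

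For general countable graphs the closest work is that of Leonardi and Carvalho \cite{lc}. They estimate the neighborhood of a vertex by maximizing a pseudo-likelihood with penalty $c|A|^{|W|}\log n$ over candidate sets $W$, and they do not require a positive distribution. Their theorem assumes that all neighborhoods are finite and that $|V_n|=o(\log n)$. It also assumes that all non-zero conditional probabilities are at least some $p_*>0$, and that every set missing a true neighbor loses at least some $\alpha_*>0$ in Kullback--Leibler divergence. Almost sure convergence is obtained for $c>|A|^2/[p_*(|A|-1)]$, a threshold that depends on the unknown law. Leonardi and Severino \cite{ls} later obtained almost sure convergence for every $c>0$, with a global criterion and mixing data, on a fixed finite graph.

Infinite neighborhoods have been treated when the influence of remote vertices is under quantitative control. Galves, Orlandi and Takahashi \cite{got} consider Ising models under Dobrushin's condition, and their error bound contains $n$ times the mass of the couplings left outside the chosen windows. Lerasle and Takahashi \cite{lt} select a set of sites in a binary field and then cut it down by a test. Under two assumptions on the approximation error, whose constants enter the cutting threshold, they recover the sites whose influence exceeds the estimation risk.

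We show that the problem has an answer that depends on the graph alone. Call a graph \emph{finitely separable} if any two non-adjacent vertices are separated by a finite set of vertices. We construct a single estimator that recovers, eventually almost surely, every finite sub-graph of every field with a finitely separable graph. It also recovers every finite neighborhood exactly, with no condition on $p_*$, $\alpha_*$, the growth of $V_n$ or the constant $c>0$ (Theorem~\ref{main} and Corollary~\ref{cor:graph}). Conversely, a pair of non-adjacent vertices with no finite separator defeats every estimator that is consistent for models with finitely many edges (Theorem~\ref{lower}). Thus the finitely separable graphs form the largest recoverable class that contains the graphs with finitely many edges. We also give a non-asymptotic bound, and we examine the unmodified estimator of \cite{lc}: either of the hypotheses $p_*>0$ and $\alpha_*>0$ suffices for it, but it can fail when both are dropped.

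Several of our tools come from earlier work. Selecting a set and then pruning it is the scheme of \cite{lt}. Penalties based on code lengths, and their analysis through the Hellinger affinity, are due to Barron and Cover \cite{bc}; the extended BIC of \cite{bd} is related. The existence of procedures that make finitely many errors was studied in general by Dembo and Peres \cite{dp}. Category and diagonal arguments against consistent tests of conditional independence, with a continuous conditioning variable, appear in \cite{bsgm,suth}. Our converse is a diagonal argument of this kind, carried out among Ising fields on a prescribed graph.

Section~\ref{sec:def} describes the model. Section~\ref{sec:est} defines the estimator and states the consistency results, and Section~\ref{sec:lim} states the negative results. All proofs are given in the Appendix.

\section{Discrete Markov random fields on countable graphs}\label{sec:def}

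Let $A$ be a finite set with $|A|\ge2$, and let $V$ be $\N=\{1,2,\dots\}$ or a finite initial segment of it. The numbering of the vertices is arbitrary and need not be related to the graph. Let $X=(X_v)_{v\in V}$ have law $\P$ on $A^V$. For finite $W\subset V\setminus\{v\}$ we write $p(a_W)=\P(X_W=a_W)$ and, when this is positive, $p(a_v|a_W)=\P(X_v=a_v\,|\,X_W=a_W)$. The law of $X_v$ given all the other variables is the random vector
\[
\pi_v(a)=\P(X_v=a\,|\,X_{V\setminus\{v\}}),\qquad a\in A .
\]

As in \cite{lc}, a \emph{Markov neighborhood} of $v$ is a finite set $W\subset V\setminus\{v\}$ such that $X_v\Perp X_\Phi\,|\,X_W$ for every finite $\Phi\subset V\setminus(W\cup\{v\})$. By martingale convergence this is equivalent to
\begin{equation}\label{eq:markov}
\pi_v=p(\cdot\,|X_W)\quad\text{almost surely.}
\end{equation}
In particular, any larger finite set not containing $v$ is again a Markov neighborhood. Throughout the paper we keep the condition used in \cite{lc} to make the target of estimation well defined.

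\medskip
\noindent{\bf Markov intersection property:} The family of Markov neighborhoods of each vertex is closed under pairwise intersection.
\medskip

We do not assume that this family is non-empty. When it is non-empty, it has a smallest element $\nei(v)$, and we say that $v$ \emph{has a basic neighborhood}. The following notions make sense for all vertices.

\begin{definition}
Two distinct vertices $v,w$ are \emph{linked} if $X_v$ and $X_w$ are not conditionally independent given $X_{V\setminus\{v,w\}}$. They are \emph{screened} if there is a finite $S\subset V\setminus\{v,w\}$ such that $X_v\Perp X_w\,|\,X_\Delta$ for all finite $\Delta$ with $S\subset\Delta\subset V\setminus\{v,w\}$.
\end{definition}

Graphs are simple and undirected. Given disjoint sets of vertices $\Phi,\Psi,\Delta$, we say that $\Delta$ \emph{separates} $\Phi$ from $\Psi$ if every path from $\Phi$ to $\Psi$ meets $\Delta$.

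\begin{definition}\label{def:graph}
The field $\P$ \emph{has graph} $G=(V,E)$ if
\begin{itemize}
\item[(G1)] $X_\Phi\Perp X_\Psi\,|\,X_\Delta$ whenever $\Phi,\Psi,\Delta$ are finite and $\Delta$ separates $\Phi$ from $\Psi$ in $G$;
\item[(G2)] the endpoints of every edge of $G$ are linked.
\end{itemize}
\end{definition}

Condition (G1) is the global Markov property for finite sets, and (G2) says that no edge is superfluous. See \cite{mr} for a general study of Markov properties on infinite graphs.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] If $v$ has a basic neighborhood and $w\ne v$, then $w\notin\nei(v)$ if and only if $v$ and $w$ are screened.
\item[(b)] If $\P$ has graph $G$, then the Markov intersection property holds automatically. A vertex has a basic neighborhood exactly when its degree is finite, and then $\nei(v)$ is its set of neighbors in $G$. Two vertices separated in $G$ by a finite set are screened.
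\end{itemize}
\end{lemma}

\begin{example}
Recall that $G$ is finitely separable if every two non-adjacent vertices are separated by a finite set. Equivalently, no two non-adjacent vertices are joined by infinitely many internally disjoint paths. Locally finite graphs have this property, and so do all forests, whatever their degrees. So does every graph whose vertices of infinite degree are pairwise adjacent, such as a lattice with one extra vertex joined to infinitely many sites. The simplest graph without the property is $K_{2,\infty}$, in which two non-adjacent vertices have infinitely many common neighbors.
\end{example}

\begin{example}\label{ex:ising}
Let $A=\{-1,1\}$. For real couplings $J=(J_{uv})$ indexed by unordered pairs, only finitely many of them non-zero, let $\P_J$ have density proportional to $\exp(\sum_{\{u,v\}}J_{uv}x_ux_v)$ with respect to the uniform product measure. Now suppose only that $\sum_u|J_{uv}|<\infty$ for each $v$. An \emph{Ising field with couplings $J$} is a weak limit of measures $\P_{J^k}$, where the $J^k$ are the restrictions of $J$ to finite sets of pairs increasing to the support of $J$. Such limits exist by compactness.
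\end{example}

\begin{lemma}\label{lem:ising}
An Ising field with couplings $J$ has strictly positive finite-dimensional distributions, and it has the graph whose edges are the pairs with $J_{uv}\neq0$.
\end{lemma}

\section{Estimation and model selection}\label{sec:est}

Let $x^{(1)},x^{(2)},\dots$ be independent with law $\P$, and let $V_n\nearrow V$ be deterministic finite sets. At stage $n$ we observe the partial sample $\{x_v^{(i)}:v\in V_n,\ i\le n\}$. A statement holds \emph{eventually almost surely} if, with probability one, it holds for all large $n$. Logarithms are natural.

Fix $v\in V$ and a finite $W\subset V\setminus\{v\}$. Let $N(a_v,a_W)$ and $N(a_W)$ count the occurrences of the corresponding configurations among the first $n$ observations. The maximal log pseudo-likelihood is
\[
L_n(W)=\sum_{a_v,a_W}N(a_v,a_W)\log\frac{N(a_v,a_W)}{N(a_W)},
\]
where terms with $N(a_v,a_W)=0$ are omitted. It is observable when $W\cup\{v\}\subset V_n$. The estimator of \cite{lc} is
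\begin{equation}\label{eq:lc}
\tne(v)=\underset{W\subset V_n\setminus\{v\}}{\arg\max}\,\bigl\{L_n(W)-c|A|^{|W|}\log n\bigr\}.
\end{equation}
We replace $|A|^{|W|}$ by the complexity
\[
\kappa_v(W)=|A|^{|W|}+\sum_{u\in W\cup\{v\}}\log(u+1).
\]
It is increasing in $W$, and only finitely many sets have complexity below any given level. In the analysis we also use the unobservable quantities
\[
\ell_n(W)=\sum_{i=1}^n\log p(x_v^{(i)}|x_W^{(i)}),\qquad
\ell_n^*=\sum_{i=1}^n\log\pi_v^{(i)}(x_v^{(i)}),
\]
where $\pi_v^{(i)}$ is $\pi_v$ evaluated at $x^{(i)}$, and the mean squared Hellinger distance
\[
h_v(W)=\frac12\,\E\sum_{a\in A}\Bigl(\sqrt{p(a|X_W)}-\sqrt{\pi_v(a)}\Bigr)^2 .
\]
We always have $L_n(W)\ge\ell_n(W)$. By \eqref{eq:markov}, $h_v(W)=0$ if and only if $W$ is a Markov neighborhood, and then $\ell_n(W)=\ell_n^*$ almost surely.

The next deviation bound covers all vertices and all finite sets at once, with constants that do not depend on $\P$.

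\begin{proposition}\label{prop:dev}
For $t\ge0$, let $\Omega_n(t)$ be the event that, for all $v\in V$ and all finite $W\subset V\setminus\{v\}$,
\[
L_n(W)\;\le\;\min\bigl\{\ell_n(W),\ \ell_n^*-2nh_v(W)\bigr\}+6|A|\kappa_v(W)+6t .
\]
Then $\P\bigl(\bigcap_{n=m}^{2m}\Omega_n(t)\bigr)\ge1-3e^{-t}$ for every $m\ge1$. In particular, $\Omega_n(2\log\log n)$ holds eventually almost surely.
\end{proposition}

If $v$ has infinite degree, a non-neighbor can improve the fit by standing in for neighbors that have not been selected. To remove it we must condition on a separator, which is unknown. We therefore require every candidate that contains a high-numbered vertex to contain a short initial segment of $V$ as well. Put $\overline\emptyset=\emptyset$ and, for finite non-empty $W\subset V\setminus\{v\}$,
\[
\overline W=W\cup\bigl\{u\in V\setminus\{v\}:\ |A|^{2u}\le\log\max W\bigr\}.
\]
Call $W$ \emph{admissible} if $\overline W=W$. The added vertices are smaller than $\max W$. Hence $\overline W$ is admissible, and so are the sets $U_k=\{u\in V\setminus\{v\}:u\le k\}$.

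\begin{definition}\label{def:est}
Given $\lambda_n>0$ and $v\in V_n$, let $\hB_n=\hB_n(v)$ be any maximizer of
\[
L_n(W)-\lambda_n\kappa_v(W)
\]
over the admissible sets $W\subset V_n\setminus\{v\}$. The estimated neighborhood of $v$ is
\begin{equation}\label{eq:est}
\hne(v)=\bigl\{w\in\hB_n:\ L_n(\hB_n)-L_n(\hB_n\setminus\{w\})>\lambda_n\kappa_v(\hB_n)\bigr\}.
\end{equation}
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Let $\P$ satisfy the Markov intersection property and let $V_n\nearrow V$ at any speed. Suppose that $\lambda_n=o(n)$ and that $\lambda_n\ge25\log\log n$ for large $n$; for example, $\lambda_n=c\log n$ with any $c>0$. Then, for all distinct $v,w\in V$:
\begin{itemize}
\item[(a)] if $v$ has a basic neighborhood, then $\hne(v)=\nei(v)$ eventually almost surely;
\item[(b)] if $v$ and $w$ are linked, then $w\in\hne(v)$ eventually almost surely;
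\item[(c)] if $v$ and $w$ are screened, then $w\notin\hne(v)$ eventually almost surely.
\end{itemize}
\end{theorem}

For a finite $V'\subset V$, let $E'$ be the set of edges with both endpoints in $V'$. Following \cite{lc}, we estimate it by $\widehat E'_\wedge$, the set of pairs $\{v,w\}\subset V'$ such that $v\in\hne(w)$ and $w\in\hne(v)$, or by $\widehat E'_\vee$, for which one of the two relations suffices.

\begin{corollary}\label{cor:graph}
Let $V_n$ and $\lambda_n$ be as in Theorem~\ref{main}. Assume one of the following:
\begin{itemize}
\item[(i)] every vertex has a basic neighborhood and $E=\{\{v,w\}:w\in\nei(v)\}$;
\item[(ii)] $\P$ has a finitely separable graph $G=(V,E)$.
\end{itemize}
Then $\widehat E'_\wedge=\widehat E'_\vee=E'$ eventually almost surely, for every finite $V'\subset V$.
\end{corollary}

Case (i) is the model of \cite{lc}, and it requires neither (G1) nor (G2).

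Part (a) of Theorem~\ref{main} has a non-asymptotic form. For a vertex with a basic neighborhood, put
\[
K(v)=\kappa_v\bigl(\overline{\nei(v)}\bigr),\qquad
\gamma(v)=\min\bigl\{h_v(W):\ \kappa_v(W)\le2K(v),\ \nei(v)\not\subset W\bigr\},
\]
with $\min\emptyset=\infty$. The minimum is taken over finitely many positive numbers, so $\gamma(v)>0$ for every $\P$.

\begin{theorem}\label{finite}
Let $n\ge1$ and $\lambda_n\ge12|A|$. With probability at least $1-3e^{|A|-\lambda_n/12}$, we have $\hne(v)=\nei(v)$ simultaneously for all $v\in V_n$ that have a basic neighborhood and satisfy
\[
\overline{\nei(v)}\subset V_n\qquad\text{and}\qquad n\gamma(v)>\lambda_nK(v).
\]
If $V_n=\{1,\dots,M\}$ with $M\ge3$, and $\nei(v)\subset V_n$ has $d$ elements, then $\overline{\nei(v)}\subset V_n$ and
\begin{equation}\label{eq:K}
K(v)\le|A|^d\sqrt{\log M}+(d+2)\log(M+1).
\end{equation}
\end{theorem}

For bounded degrees, gaps $\gamma(v)$ bounded below and a fixed error probability, $O(\log M)$ observations therefore recover all the neighborhoods contained in a window of $M$ vertices. This is the dependence on $M$ known to be optimal for fully observed finite graphs \cite{bms,sw}.

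\section{Limits of structure recovery}\label{sec:lim}

Theorem~\ref{main} and Lemma~\ref{lem:basic} decide every pair of vertices that is adjacent or has a finite separator. No method decides any other pair, even for positive fields with pairwise interactions.

\begin{theorem}\label{lower}
Let $V=\N$, $A=\{-1,1\}$, and let $V_n\nearrow V$ be finite sets. Let $v,w$ be non-adjacent vertices of a graph $G$ that are not separated by any finite set. Let $T_n\in\{0,1\}$ be functions of the partial sample such that $\P_J(T_n=1)\to1$ for every finitely supported $J\ge0$ with $J_{vw}>0$. Then there are an Ising field $\P$ with non-negative couplings and graph $G$, and integers $n_1<n_2<\cdots$, such that
\[
\P(T_{n_k}=1)\ge1-5\cdot2^{-k}\qquad\text{for all }k .
\]
If $v$ and $w$ are joined by infinitely many internally disjoint paths of bounded length, the sum of all the couplings of $\P$ can be made arbitrarily small.
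\end{theorem}

The last assertion applies to $K_{2,\infty}$, so the obstruction persists at arbitrarily high temperature. Ising fields can be realized on any alphabet by using two of its letters, and we obtain the following characterization.

\begin{corollary}\label{cor:char}
Fix $A$ and $V_n\nearrow V$, and let $\lambda_n$ be as in Theorem~\ref{main}. For a graph $G$ on $V$ the following are equivalent.
\begin{itemize}
\item[(i)] $G$ is finitely separable.
\item[(ii)] For every field with graph $G$, the estimators $\widehat E'_\wedge$ and $\widehat E'_\vee$ recover every finite sub-graph eventually almost surely.
\item[(iii)] Some estimator recovers every finite sub-graph with probability tending to one, for every field whose graph is $G$ or has finitely many edges.
\end{itemize}
\end{corollary}

We finally return to the estimator \eqref{eq:lc}. Let $D$ be the Kullback--Leibler divergence and put $\alpha_v(W)=\E\,D(\pi_v;p(\cdot\,|X_W))$. When all vertices have basic neighborhoods, the constants of \cite{lc} are
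\[
p_*=\inf\bigl\{p(a_v|a_W):\ p(a_v|a_W)>0\bigr\},\qquad
\alpha_*=\inf\bigl\{\alpha_v(W):\ \nei(v)\not\subset W\bigr\},
\]
where the infima run over all $v$, all finite $W\subset V\setminus\{v\}$ and all configurations. Part (a) below contains the main theorem of \cite{lc}. Part (b) shows that Theorem~\ref{main}(a) is false for their estimator, however slowly $V_n$ grows.

\begin{theorem}\label{original}
\begin{itemize}
\item[(a)] Suppose that every vertex has a basic neighborhood and that $\log|V_n|=o(\log n)$. Suppose also that $p_*>0$, or that $\alpha_*>0$, or that all finite-dimensional distributions are strictly positive. Then $\tne(v)=\nei(v)$ eventually almost surely, for every $v$ and every $c>0$.
\item[(b)] For every sequence of finite sets $V_n\nearrow\N$ there is a binary field with the Markov intersection property, in which every vertex has a basic neighborhood of size at most two, such that $\P(\tne(1)=\nei(1))\to0$ for every $c>0$.
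\end{itemize}
\end{theorem}

\section*{Discussion}

Whether a countable graph can be recovered from growing finite windows depends on its separators and not on its degrees. If two non-adjacent vertices have a finite separator, the estimator eventually conditions on enough variables to tell them apart from an edge. If they have none, an edge between them can be imitated exactly by a path outside the current window, and this can be repeated forever. Such pairs can be decided only with further information on the law, such as the control of remote interactions used in \cite{got,lt}.

We have not optimized the numerical constants, and we give no rate for vertices of infinite degree. Like \eqref{eq:lc}, the selection step is an exhaustive search. Our proofs use the independence of the observations, and we leave open whether the characterization holds for mixing samples such as those of \cite{ls}.

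\section*{Appendix: proofs of the results}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We first prove the lemmas of Section~\ref{sec:def} and the deviation bound, then the consistency results, and last the results of Section~\ref{sec:lim}. There are only countably many pairs $(v,W)$, so almost sure identities between conditional probabilities hold for all of them simultaneously.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) If $w\notin\nei(v)$, take $S=\nei(v)$. Every finite $\Delta\supset S$ avoiding $v$ and $w$ is a Markov neighborhood of $v$, so $v$ and $w$ are screened. Conversely, let $S$ screen $v$ and $w$, and put $\Delta=(S\cup\nei(v))\setminus\{w\}$. Then $p(\cdot\,|X_\Delta)=p(\cdot\,|X_{\Delta\cup\{w\}})=\pi_v$ almost surely. So $\Delta$ is a Markov neighborhood that omits $w$, and $w\notin\nei(v)$.

(b) If $W$ is a Markov neighborhood of $v$, then by \eqref{eq:markov} no vertex outside $W$ is linked to $v$. By (G2), $W$ contains the set $\Gamma$ of neighbors of $v$ in $G$. Conversely, if $\Gamma$ is finite, it is a Markov neighborhood by (G1). Hence the Markov neighborhoods of $v$ are exactly the finite sets $W$ with $\Gamma\subset W\subset V\setminus\{v\}$, which gives the assertions about neighborhoods. Finally, if $S$ separates $v$ from $w$, so does every larger set avoiding $v$ and $w$, and (G1) applies.
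\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ising}]
Let $\P=\lim_k\P_{J^k}$ and let $G$ be the graph of the non-zero couplings. Suppose that $\Delta$ separates $\Phi$ from $\Psi$, the three sets being finite. Let $C$ be the set of vertices that can be reached from $\Phi$ without meeting $\Delta$. The density of $\P_{J^k}$ is a function of $x_{C\cup\Delta}$ times a function of $x_{V\setminus C}$. Hence
\[
p(a_\Phi,a_\Psi,a_\Delta)\,p(a_\Delta)=p(a_\Phi,a_\Delta)\,p(a_\Psi,a_\Delta)
\]
under $\P_{J^k}$. This identity passes to the limit, which proves (G1).

For a finite $\Lambda$, let $g^J_\Lambda(\cdot\,|x_{V\setminus\Lambda})$ be the distribution on $A^\Lambda$ proportional to
\[
\exp\Bigl(\sum_{\{u,v\}\cap\Lambda\ne\emptyset}J_{uv}x_ux_v\Bigr).
\]
The couplings at each vertex are summable, so $g_\Lambda^J$ is continuous and positive, and $g_\Lambda^{J^k}\to g_\Lambda^J$ uniformly. If $f$ depends on finitely many coordinates outside $\Lambda$, then
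\[
\E_{J^k}\bigl[\mathbf 1\{X_\Lambda=a_\Lambda\}f\bigr]=\E_{J^k}\bigl[g_\Lambda^{J^k}(a_\Lambda|X_{V\setminus\Lambda})f\bigr].
\]
Letting $k\to\infty$ shows that $g_\Lambda^J$ is the conditional law of $X_\Lambda$ given $X_{V\setminus\Lambda}$ under $\P$. This gives positivity. For $\Lambda=\{u,v\}$ the conditional odds ratio is $e^{4J_{uv}}$, which proves (G2).
\end{proof}

In the next proof, the reduction of a multinomial exponential moment to the binomial case follows Agrawal \cite{agrawal}. The use of reverse submartingales for divergences follows Manole and Ramdas \cite{manole}, and the affinity bound is that of Barron and Cover \cite{bc}.

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Fix $v$, $W$ and $y\ge0$. Let $q=(q_1,\dots,q_k)$ be the law of $(X_v,X_W)$ on its support, so that $k\le|A|^{|W|+1}$. Let $\hat q_n$ be the corresponding empirical law. By the chain rule for the divergence,
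\begin{equation}\label{eq:chain}
L_n(W)-\ell_n(W)\le nD(\hat q_n;q).
\end{equation}

Write $d(\cdot\,;\cdot)$ for the divergence between Bernoulli laws. If $Z$ is binomial with parameters $M$ and $\theta$, and $Y=M\,d(Z/M;\theta)$, then Chernoff's bound gives $\P(Y>s)\le2e^{-s}$. (We set $Y=0$ if $M=0$.) Therefore
\[
\E e^{Y/2}=1+\int_0^\infty\tfrac12e^{s/2}\,\P(Y>s)\,ds\le3 .
\]
Let $Z_1,\dots,Z_k$ be the cell counts at time $m$. Put $M_j=Z_j+\dots+Z_k$ and $\theta_j=q_j/(q_j+\dots+q_k)$. Then
\[
mD(\hat q_m;q)=\sum_{j<k}M_j\,d(Z_j/M_j;\theta_j).
\]
Given $Z_1,\dots,Z_{j-1}$, the count $Z_j$ is binomial with parameters $M_j$ and $\theta_j$. Successive conditioning yields $\E\exp\{mD(\hat q_m;q)/2\}\le3^{k}$.

By exchangeability, $\hat q_{2m},\hat q_{2m-1},\dots,\hat q_m$ is a martingale. The map $\mu\mapsto\exp\{mD(\mu;q)/2\}$ is convex. Doob's inequality then shows that, with probability at least $1-e^{-y}$, we have $mD(\hat q_n;q)/2\le k\log3+y$ for all $n\in[m,2m]$. On this event \eqref{eq:chain} gives
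\begin{equation}\label{eq:one}
L_n(W)\le\ell_n(W)+5|A|^{|W|+1}+4y,\qquad m\le n\le2m .
\end{equation}

Next, conditioning on $X_{V\setminus\{v\}}$,
\[
\E\sqrt{\frac{p(X_v|X_W)}{\pi_v(X_v)}}=\E\sum_{a\in A}\sqrt{p(a|X_W)\,\pi_v(a)}=1-h_v(W)\le e^{-h_v(W)}.
\]
So $\exp\{(\ell_n(W)-\ell_n^*)/2+nh_v(W)\}$ is a non-negative supermartingale starting at one. By the maximal inequality, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:two}
\ell_n(W)\le\ell_n^*-2nh_v(W)+2y\qquad\text{for all }n .
\end{equation}

Now take $y=t+2\sum_{u\in W\cup\{v\}}\log(u+1)$. Since $6|A|\ge12$, we have $5|A|^{|W|+1}+6y\le6|A|\kappa_v(W)+6t$. Thus \eqref{eq:one} and \eqref{eq:two} imply the required inequality for $(v,W)$. Put $z=\sum_{u\ge1}(u+1)^{-2}<0.65$. The probability that \eqref{eq:one} or \eqref{eq:two} fails for some pair $(v,W)$ is at most
\[
2e^{-t}\sum_{v\ge1}(v+1)^{-2}\prod_{u\ge1}\bigl(1+(u+1)^{-2}\bigr)\le2ze^ze^{-t}\le3e^{-t}.
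\]

Finally, $\Omega_n(t)$ increases with $t$. For $j\ge2$, the probability that $\Omega_n(2\log\log n)$ fails for some $n\in[2^j,2^{j+1}]$ is therefore at most $3(j\log2)^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

We need two auxiliary lemmas. The first concerns only the law $\P$.

\begin{lemma}\label{lem:h}
\begin{itemize}
\item[(a)] If $v$ and $w$ are linked, then $\inf\{h_v(W):w\notin W\}>0$.
\item[(b)] If $h_v(W_k)\to0$, then $\alpha_v(W_k)\to0$.
\item[(c)] $\alpha_v(U_k)\to0$ as $k\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$,
\begin{equation}\label{eq:l2}
8h_v(W)\ge\sum_{a\in A}\E\bigl(p(a|X_W)-\pi_v(a)\bigr)^2 .
\end{equation}
If $w\notin W$, then $p(a|X_W)$ is a function of $X_{V\setminus\{v,w\}}$. Conditional expectation is an orthogonal projection, so the right-hand side of \eqref{eq:l2} is at least
\[
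\sum_{a\in A}\E\bigl(\P(X_v=a\,|\,X_{V\setminus\{v,w\}})-\pi_v(a)\bigr)^2 .
\]
This does not depend on $W$, and it is positive when $v$ and $w$ are linked. This proves (a).

With $H$ denoting entropy, we have
\begin{equation}\label{eq:alpha}
\alpha_v(W)=\E\log\frac{\pi_v(X_v)}{p(X_v|X_W)}=\E\,H\bigl(p(\cdot\,|X_W)\bigr)-\E\,H(\pi_v).
\end{equation}
Entropy is bounded and uniformly continuous on the distributions on $A$, so (b) follows from \eqref{eq:l2}. Martingale convergence and bounded convergence give $h_v(U_k)\to0$, and (c) follows from (b).
\end{proof}

The second lemma controls both steps of the estimator through the single quantity
\[
r_n=\ell_n^*-L_n(\hB_n)+\lambda_n\kappa_v(\hB_n).
\]

\begin{lemma}\label{lem:key}
Let $\lambda_n\ge12|A|$. On $\Omega_n(\lambda_n/12-|A|)$ the following hold for every $v\in V_n$ and every $w\in V\setminus\{v\}$.
\begin{itemize}
\item[(a)] For every admissible $W\subset V_n\setminus\{v\}$,
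\[
2nh_v(\hB_n)+\tfrac12\lambda_n\kappa_v(\hB_n)\;\le\;r_n\;\le\;\ell_n^*-\ell_n(W)+\lambda_n\kappa_v(W).
\]
\item[(b)] If $nh_v(\hB_n\setminus\{w\})>r_n$, then $w\in\hne(v)$.
\item[(c)] If $\hB_n$ equals a set $B\ni w$ for which $X_v\Perp X_w\,|\,X_{B\setminus\{w\}}$, then $w\notin\hne(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\kappa_v\ge1$, on the given event every finite $W\subset V\setminus\{v\}$, admissible or not, satisfies
\begin{equation}\label{eq:good}
L_n(W)\le\min\bigl\{\ell_n(W),\ \ell_n^*-2nh_v(W)\bigr\}+\tfrac12\lambda_n\kappa_v(W).
\end{equation}
The first inequality in (a) is \eqref{eq:good} for $\hB_n$. The second follows from the definition of $\hB_n$ and from $L_n(W)\ge\ell_n(W)$.

For (b), apply \eqref{eq:good} to $\hB_n\setminus\{w\}$, then use the monotonicity of $\kappa_v$ and (a):
\begin{align*}
L_n(\hB_n)-L_n(\hB_n\setminus\{w\})-\lambda_n\kappa_v(\hB_n)
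&=\ell_n^*-r_n-L_n(\hB_n\setminus\{w\})\\
&\ge2nh_v(\hB_n\setminus\{w\})-\tfrac12\lambda_n\kappa_v(\hB_n)-r_n\\
&\ge2\bigl(nh_v(\hB_n\setminus\{w\})-r_n\bigr)>0 .
\end{align*}
The first expression is negative if $w\notin\hB_n$. Hence $w\in\hB_n$, and $w$ passes the test in \eqref{eq:est}.

In (c) we have $\ell_n(B)=\ell_n(B\setminus\{w\})\le L_n(B\setminus\{w\})$. By \eqref{eq:good},
\[
L_n(B)-L_n(B\setminus\{w\})\le L_n(B)-\ell_n(B)\le\tfrac12\lambda_n\kappa_v(B),
\]
so $w$ does not pass the test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
We work on $\Omega_n(\lambda_n/12-|A|)$, which has the stated probability by Proposition~\ref{prop:dev}. Let $v$ satisfy the hypotheses. The set $W=\overline{\nei(v)}$ is an admissible Markov neighborhood contained in $V_n$, so $\ell_n(W)=\ell_n^*$. Lemma~\ref{lem:key}(a) gives
\[
r_n\le\lambda_nK(v),\qquad\kappa_v(\hB_n)\le2K(v).
\]
If $w\in\nei(v)$, then $\hB_n\setminus\{w\}$ is one of the sets in the definition of $\gamma(v)$. Hence $nh_v(\hB_n\setminus\{w\})\ge n\gamma(v)>r_n$, and Lemma~\ref{lem:key}(b) shows that $\nei(v)\subset\hne(v)\subset\hB_n$. If now $w\in\hB_n\setminus\nei(v)$, then $\hB_n\setminus\{w\}$ contains $\nei(v)$ and is a Markov neighborhood. By Lemma~\ref{lem:key}(c), $w\notin\hne(v)$. Thus $\hne(v)=\nei(v)$.

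To prove \eqref{eq:K}, let $g\ge0$ be the largest integer with $|A|^{2g}\le\log M$. Then $\overline{\nei(v)}\subset\nei(v)\cup\{1,\dots,g\}\subset V_n$, and
\[
K(v)\le|A|^{d+g}+(d+1)\log(M+1)+g\log(g+1).
\]
It remains to note that $|A|^g\le\sqrt{\log M}$ and $g\log(g+1)\le4^g\le\log M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For large $n$ we have $\lambda_n/12-|A|\ge2\log\log n$. By Proposition~\ref{prop:dev}, the event $\Omega_n(\lambda_n/12-|A|)$ holds eventually almost surely.

(a) Since $V_n\nearrow V$, $\lambda_n=o(n)$ and $\gamma(v)>0$, the conditions on $v$ in Theorem~\ref{finite} hold for large $n$. The proof of that theorem gives $\hne(v)=\nei(v)$ on the event above.

(b) We first show that, for every vertex $v$,
\begin{equation}\label{eq:r}
r_n/n\to0\quad\text{almost surely.}
\end{equation}
For fixed $k$, the admissible set $U_k$ is contained in $V_n$ for large $n$. The summands of $\ell_n^*$ and of $\ell_n(U_k)$ are integrable, because their absolute values have mean at most $\log|A|$. Lemma~\ref{lem:key}(a), the strong law of large numbers and \eqref{eq:alpha} give
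\[
0\le\liminf_n\frac{r_n}{n}\le\limsup_n\frac{r_n}{n}\le\alpha_v(U_k)\quad\text{almost surely.}
\]
Letting $k\to\infty$ and using Lemma~\ref{lem:h}(c) proves \eqref{eq:r}. If $v$ and $w$ are linked, then $h_v(\hB_n\setminus\{w\})$ is bounded below by a positive constant, by Lemma~\ref{lem:h}(a). The claim follows from \eqref{eq:r} and Lemma~\ref{lem:key}(b).

(c) If $v$ has a basic neighborhood, the claim follows from part (a) and Lemma~\ref{lem:basic}(a). Otherwise $h_v(W)>0$ for every finite $W$. By Lemma~\ref{lem:key}(a) and \eqref{eq:r}, $h_v(\hB_n)\to0$ almost surely. Each finite set is therefore selected only finitely many times, and $\max\hB_n\to\infty$. Since $\hB_n$ is admissible, it eventually contains any given finite subset of $V\setminus\{v\}$. In particular it eventually contains $S\cup\{w\}$, where $S$ screens $v$ and $w$. From then on Lemma~\ref{lem:key}(c) applies, and $w\notin\hne(v)$.
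\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
In case (i) the relation $w\in\nei(v)$ is symmetric by Lemma~\ref{lem:basic}(a), and we apply Theorem~\ref{main}(a) to each vertex of $V'$. In case (ii) adjacent vertices are linked by (G2), and non-adjacent vertices are screened by Lemma~\ref{lem:basic}(b). We apply parts (b) and (c) of Theorem~\ref{main} to the finitely many ordered pairs in $V'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We use two standard facts about finitely supported couplings.

First, adding $\epsilon>0$ to one coupling multiplies the normalized density by at least $e^{-2\epsilon}$. It therefore changes $\P_J$ by at most $2\epsilon$ in total variation.

Second, we have the series law. Let $v=u_0,u_1,\dots,u_L=w$ be a path with couplings $b_1,\dots,b_L$, and suppose that its interior vertices have no other non-zero coupling. Since $e^{bs}=\cosh b\,(1+s\tanh b)$ for $s=\pm1$,
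\[
\sum_{x_{u_1},\dots,x_{u_{L-1}}}\ \prod_{i=1}^Le^{b_ix_{u_{i-1}}x_{u_i}}\ \propto\ 1+x_vx_w\prod_{i=1}^L\tanh b_i .
\]
So if $\prod_i\tanh b_i=\tanh\epsilon$, then replacing the path by a coupling $\epsilon$ between $v$ and $w$ leaves unchanged the joint law of the variables outside its interior.

\emph{Construction.} Let $e_1,e_2,\dots$ list the edges of $G$. Fix $\eta\in(0,1]$ and put $\eta_k=\eta2^{-k}$. In the bounded-length case, let $L_0\ge2$ be a length shared by infinitely many internally disjoint paths from $v$ to $w$, and use only these paths below. Otherwise put $L_0=2$. Start from $J^0=0$ and $n_0=1$. Given $n_{k-1}$ and couplings $J^{k-1}\ge0$ supported on finitely many edges of $G$, choose $\epsilon_k$ with
\[
0<\epsilon_k\le\eta_k/n_{k-1},\qquad\tanh\epsilon_k<(\tanh\eta_k)^{L_0},
\]
and proceed as follows.
\begin{enumerate}
\item If $e_k$ has coupling zero in $J^{k-1}$, give it coupling $\epsilon_k$; otherwise change nothing. Call the result $J'$.
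\item Let $J''$ be $J'$ with the additional coupling $\epsilon_k$ between $v$ and $w$. By the hypothesis on $T_n$, there is $n_k>n_{k-1}$ with $\P_{J''}(T_{n_k}=1)\ge1-2^{-k}$.
\item Choose a path in $G$ from $v$ to $w$ whose interior avoids $V_{n_k}$ and all endpoints of pairs in the support of $J'$. It exists because no finite set separates $v$ from $w$. Its length $L$ is at least two, and all its edges have coupling zero in $J'$.
\item Obtain $J^k$ from $J'$ by giving the edges of this path positive couplings with $\prod_i\tanh b_i=\tanh\epsilon_k$. If $L=L_0$, take them equal; they are then smaller than $\eta_k$. Otherwise $L>L_0=2$. In that case take $b_1=b_L=\eta_k$ and the others equal, which is possible because $\tanh\epsilon_k<\tanh^2\eta_k$.
\end{enumerate}

\emph{The limit.} By the series law, $\P_{J^k}$ and $\P_{J''}$ have the same marginal on $V_{n_k}$. Hence
\begin{equation}\label{eq:stage}
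\P_{J^k}(T_{n_k}=1)\ge1-2^{-k},
\end{equation}
and the marginals of $\P_{J^k}$ and $\P_{J^{k-1}}$ on $V_{n_k}$ are within $4\epsilon_k$ in total variation. For $j>k$ we have $V_{n_k}\subset V_{n_j}$ and $\epsilon_j\le2^{-j}/n_k$. Thus all finite-dimensional marginals converge, and $\P_{J^j}$ has a weak limit $\P$. The marginals of $\P$ and $\P_{J^k}$ on $V_{n_k}$ are within $4\cdot2^{-k}/n_k$. The laws of the partial samples of size $n_k$ are then within $4\cdot2^{-k}$, and \eqref{eq:stage} gives $\P(T_{n_k}=1)\ge1-5\cdot2^{-k}$.

\emph{The graph of the limit.} A non-zero coupling is never modified, and $e_k$ has a positive coupling from stage $k$ on. So the $J^k$ are increasing restrictions of a family $J\ge0$ whose support is exactly the edge set of $G$. A vertex is interior to at most one of the chosen paths, and at every other stage $k$ the couplings it receives add up to at most $2\eta_k$. The couplings at each vertex are therefore summable. Hence $\P$ is an Ising field with couplings $J$, and it has graph $G$ by Lemma~\ref{lem:ising}. In the bounded-length case, the sum of all the couplings is at most $(L_0+1)\eta$.
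\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Corollary~\ref{cor:graph} shows that (i) implies (ii). It also shows that (ii) implies (iii), since graphs with finitely many edges are finitely separable. Suppose that (iii) holds and (i) fails. Then $V=\N$, and there are non-adjacent vertices $v,w$ with no finite separator. Let $T_n$ indicate that the estimator in (iii), applied to $V'=\{v,w\}$, reports an edge. By Lemma~\ref{lem:ising}, $T_n$ satisfies the hypothesis of Theorem~\ref{lower}. We obtain a field with graph $G$ for which $\limsup_n\P(T_n=1)=1$, contradicting (iii).
\end{proof}

The proof of Theorem~\ref{original} uses one more lemma.

\begin{lemma}\label{lem:gap}
Under the hypotheses on $\P$ in Theorem~\ref{original}(a), for every vertex $v$ and every $d\ge0$,
\[
\inf\bigl\{h_v(W):\ |W|\le d,\ \nei(v)\not\subset W\bigr\}>0 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:h}(b) it suffices to prove this with $\alpha_v$ in place of $h_v$. That is immediate if $\alpha_*>0$. For the other two cases, fix $u\in\nei(v)$ and consider the sets $W$ with $|W|\le d$ and $u\notin W$. Put $S=(\nei(u)\cup\nei(v))\setminus\{u,v\}$ and $\Delta=W\cup S$. Conditioning reduces entropy, and $\Delta\cup\{u\}$ is a Markov neighborhood of $v$. So \eqref{eq:alpha} gives
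\[
\alpha_v(W)\ge\alpha_v(\Delta)=\sum_{a_\Delta}p(a_\Delta)\,I(\mu_{a_\Delta}),
\]
where $\mu_{a_\Delta}$ is the law of $(X_u,X_v)$ given $X_\Delta=a_\Delta$, and $I$ denotes mutual information. The sum is positive because $u\notin\Delta$.

Fix $a_\Delta$ with $p(a_\Delta)>0$. Write $\mu=\mu_{a_\Delta}$, and let $\nu$ be the law of $(X_u,X_v)$ given $X_S=a_S$. Then $\mu\ll\nu$. The set $S\cup\{u\}$ is a Markov neighborhood of $v$, and $S\cup\{v\}$ is one of $u$. Writing subscripts for marginals, we get
\[
\frac{\mu(x,y)}{\nu(x,y)}=\frac{\mu_u(x)}{\nu_u(x)}=\frac{\mu_v(y)}{\nu_v(y)}\qquad\text{whenever }\nu(x,y)>0 .
\]
Regard the support of $\nu$ as the edge set of a bipartite graph on two copies of $A$. The display shows that $\mu/\nu$ is constant on each connected component $C$, so $\mu=\sum_C\mu(C)\,\nu(\cdot\,|C)$.

If the finite-dimensional distributions are positive, there is only one component. Then $\mu=\nu$, and $\alpha_v(\Delta)=\alpha_v(S)$ is a positive number that does not depend on $W$.

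If $p_*>0$, choose $a_\Delta$ with $p(a_\Delta)I(\mu)>0$. By the chain rule, $p(a_\Delta)\ge p_*^{\,d+|S|}$. If $\mu$ charges one component only, it belongs to the finite family of the laws $\nu(\cdot\,|C)$, which does not depend on $W$. Then $I(\mu)$ is at least the smallest positive value of $I$ on that family. Otherwise the component containing $(X_u,X_v)$ is a function of either coordinate alone, and it takes two values with probability at least $p_*$ each. Then $I(\mu)$ is at least its entropy, which is at least $p_*\log2$. In both cases the lower bound does not depend on $W$. Since $\nei(v)$ is finite, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{original}]
(a) The estimator \eqref{eq:lc} does not depend on the numbering, so we may assume that $V_n=\{1,\dots,|V_n|\}$. Since $|W|+1\le|A|^{|W|}$ and $\log|V_n|=o(\log n)$, there are numbers $\delta_n\to0$ such that, for $v\in V_n$ and all $W\subset V_n\setminus\{v\}$,
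\[
6|A|\kappa_v(W)+12\log\log n\le\delta_n|A|^{|W|}\log n .
\]
Put $d=|\nei(v)|$ and recall that $L_n(\nei(v))\ge\ell_n^*$. By Proposition~\ref{prop:dev}, eventually almost surely and for all such $W$, the criterion in \eqref{eq:lc} at $W$ minus its value at $\nei(v)$ is at most
\[
-2nh_v(W)-\bigl[(c-\delta_n)|A|^{|W|}-c|A|^d\bigr]\log n .
\]
For $|W|>d$ this is negative as soon as $\delta_n<c/2$. If $|W|\le d$ and $W\ne\nei(v)$, then $\nei(v)\not\subset W$. By Lemma~\ref{lem:gap} the expression is then negative for large $n$, uniformly in $W$. Since $\nei(v)\subset V_n$ for large $n$, the claim follows.

(b) Let $m_n=\max V_n$, so that $m_n\to\infty$. For $k\ge4$ put
\[
\tau_k=\max\bigl(\{1\}\cup\{n:m_n\le k\}\bigr),\qquad\epsilon_k=2^{-k}/\tau_k .
\]
Take independent signs $X_2,X_4,\xi_4,\xi_5,\dots$, with $X_2$ and $X_4$ uniform and $\P(\xi_k=-1)=\epsilon_k$. Define
\[
X_{k+1}=X_k\xi_k\quad(k\ge4),\qquad X_1=\lim_{k\to\infty}X_k,\qquad X_3=X_1X_2 .
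\]
The limit exists almost surely because $\sum_k\epsilon_k<\infty$. For every $m\ge4$, the sequence $(X_4,\dots,X_m,X_1)$ is a Markov chain with positive transition probabilities, independent of $X_2$. Consequently any two of $X_1,X_2,X_3$, together with $X_4,\dots,X_m$, have a joint law of full support.

Each of $X_1,X_2,X_3$ is the product of the other two. By the full support property, it is not determined by any finite set of other variables that omits one of those two. So the Markov neighborhoods of $i\in\{1,2,3\}$ are exactly the finite subsets of $V\setminus\{i\}$ that contain $\{1,2,3\}\setminus\{i\}$. For $k\ge4$, the set $\{k-1,k+1\}\setminus\{3\}$ is a Markov neighborhood of $k$. The vector $\pi_k$ changes when any one variable in this set is flipped, because $0<\epsilon_j<1/2$ for all $j$. By full support again, every Markov neighborhood of $k$ contains this set. Hence the Markov intersection property holds, all basic neighborhoods have at most two elements, and $\nei(1)=\{2,3\}$.

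For $k\ge m_n\ge4$ we have $\tau_k\ge n$. Therefore
\[
\P\bigl(x_1^{(i)}\ne x_{m_n}^{(i)}\text{ for some }i\le n\bigr)\le n\sum_{k\ge m_n}\epsilon_k\le2^{1-m_n}\to0 .
\]
Outside this event, $L_n(\{m_n\})=0=L_n(\{2,3\})$ at the vertex $v=1$. The set $\{m_n\}$ has the strictly smaller penalty, so $\tne(1)\ne\{2,3\}$.
\end{proof}

\end{document}
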